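# POOLING OVERLAPPING EVIDENCE AMONG N AGENTS TAKES Θ(log N) BITS PER CLUE IN THE WORST CASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much must a group say in order to use what it knows? We study $N$ agents who hold overlapping sets of clues, announce their initial beliefs for free, and then broadcast arbitrary messages. We measure a protocol by its decision-error exponent as the number of distinct clues grows, under the worst allocation of clues. For symmetric clues whose log-likelihood ratio takes finitely many values or has a positive continuous density, we prove that retaining any fixed fraction of the omniscient exponent takes $\Theta(\log N)$ bits per clue as $N\to\infty$. For finite-valued clues we determine the whole tradeoff: $r$ bits per clue give exponent $\Theta(\min\{1,\,1/N+r/\log(2+rN)\})$, with constants depending only on the clue law. Initial beliefs and hashed anecdotes attain it. In the continuous case, which includes Gaussian clues, we also find the exact initial slope of the tradeoff for every $N$.

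## 1 INTRODUCTION

Agents who have read some of the same sources cannot simply add up their evidence. Anonymous (2026) formalizes this in the *overlapping clues model*. For two agents with binary clues, that paper shows that exchanging beliefs leaves an error floor, and that announcing individual clues, or *anecdotes*, removes it.

Anecdotes are expensive, since the agents end up reciting much of what they know. One might hope that summaries or fingerprints would do almost as well at a far lower price, especially when the group needs only a yes-or-no decision. The following example shows the obstacle.

**Example 1.1.** Each of $N$ analysts reads $k$ obscure reports, each correct with probability $0.8$. There are also $0.6k/\gamma$ syndicated reports, each reaching a small fraction $\gamma$ of the analysts. Nobody knows which reports are syndicated. If all of them happen to be wrong, then every analyst sees about $0.8k$ reports on each side. This event has probability $e^{-O(k/\gamma)}$. When $\gamma N$ is large, that is far more than the probability $e^{-\Omega(Nk)}$ that the pooled reports mislead.

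To approach the pooled accuracy, the analysts must therefore decide correctly even in this event. They must discover, with very high confidence, which side has been duplicated.

**Our results.** Let $E_N(r)$ be the worst-case error exponent with $r$ bits of communication per distinct clue, and let $C$ be the omniscient exponent. All results concern symmetric clue laws that are *finite* or *continuous* in the sense of Definition 2.2. They allow unlimited interaction and public randomness.

First, as $N\to\infty$, reaching $E_N(r)\ge\varphi C$ for a fixed $\varphi\in(0,1)$ takes $r=\Theta(\log N)$ (Corollary 3.4). This is the order of the cost of announcing every clue in hashed form. Settling for one percent of the omniscient exponent therefore saves only a constant factor.

Second, for finite clues we determine $E_N(r)$ up to constants for all $N$ and $r$ (Corollary 3.5). In the worst case, no protocol improves on initial beliefs and hashed anecdotes by more than a constant factor in the exponent.

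Third, for continuous clues and fixed $N$, we show that $E_N(r)=E_N(0)+(N-1)r\log2-o(r)$ as $r\to0$ (Theorem 3.7). The protocol attaining this compares fingerprints of the agents' strongest clues.

### 1.1 Related work

**Overlapping information.** Aggregating forecasts with shared sources is studied by Clemen (1987) and Babichenko & Garber (2021). We take the model and the idea of anecdotes from Anonymous (2026). That paper bounds squared log-odds error for two specific protocols. We bound decision error for all protocols.

**Distributed testing.** Testing under communication constraints goes back to Ahlswede & Csiszár (1986). At zero rate, optimal exponents are known under support assumptions (Han & Kobayashi, 1989; Shalaby & Papamarcou, 1992; Katz et al., 2016; Watanabe, 2016). From this work we borrow the device of tilting the two hypotheses until their marginals agree. Our contribution concerns positive rates, where exact answers are known only for special structures, such as testing against independence or against dependence (Wu & Watanabe, 2026).

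**Broadcast communication.** The closest lower bounds are the $\Omega(n\log N)$ bounds for computing a coordinatewise AND (Phillips et al., 2012) and for set disjointness (Braverman & Oshman, 2015). In those problems a single coordinate can change the answer. In ours, the initial beliefs already give exponentially small error, and the logarithm is the price of improving the exponent. Our encoding of anecdotes in batches follows Braverman & Oshman (2015).

**Reverse hypercontractivity.** Our main tool is an inequality of the type introduced by Borell (1982) and developed by Mossel et al. (2013). Such inequalities were applied to many-party correlation problems by Mossel et al. (2006), and to information-theoretic converses by Liu et al. (2018). We prove the version for sparse samples that we need.

## 2 Overlapping clues and the cost of deliberation

Logarithms are natural unless marked otherwise, and $N\ge2$.

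**Definition 2.1** (Overlapping clues model; Anonymous, 2026)**.** The state $\theta\in\{0,1\}$ is uniform. A corpus contains $M$ clues, i.i.d. with law $f_\theta$ given $\theta$. Independently, an *allocation* draws sets $A_1,\dots,A_N\subseteq[M]$ from a distribution invariant under permutations of $[M]$. Agent $i$ sees her *arrangement*, consisting of $A_i$ and the clues in it.

We identify clue $j$ with its log-likelihood ratio $l_j\in\mathbb R$, since any other content can be regenerated from public coins. Thus $df_1=e^l\,df_0$. Write $L_S=\sum_{j\in S}l_j$ and $L_i=L_{A_i}$.

**Definition 2.2** (Clue laws)**.** Throughout, $f_0\ne f_1$, and the law is *symmetric*: $l$ under $f_1$ is distributed as $-l$ under $f_0$. It is also either *finite*, meaning that $l$ takes finitely many values, or *continuous*, meaning that $l$ has a positive continuous density on $\mathbb R$.

This covers both the binary and the Gaussian clues of Anonymous (2026). For $t\in[0,1]$, put
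$$\Lambda(t)=-\log\mathbb E_{f_0}e^{tl},\qquad df_t=e^{tl+\Lambda(t)}df_0,\qquad C=\Lambda(1/2).$$
The function $\Lambda$ is strictly concave, with $\Lambda(0)=0$ and $\Lambda(t)=\Lambda(1-t)$. The laws $f_t$ and $f_{1-t}$ are mirror images. The optimal decision from $n$ distinct clues has error $e^{-Cn+o(n)}$, and this error is at most $e^{-Cn}$ (Chernoff, 1952).

**Definition 2.3** (Protocol)**.** In round 0, the agents announce $L_1,\dots,L_N$ exactly and for free. A *$B$-bit protocol* then broadcasts at most $B$ bits in total. The transcript and public coins determine who speaks, and each bit may also depend on the speaker's arrangement and private coins. Finally, one agent guesses $\theta$.

**Definition 2.4** (Error exponent)**.** Consider all allocations, on corpora of any size, with $|\bigcup_iA_i|\ge n$ almost surely. Let $\mathrm{err}(n,B)$ be the supremum, over these allocations, of the infimum error probability of $B$-bit protocols. Define
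$$E_N(r)=\liminf_{n\to\infty}-\tfrac1n\log\mathrm{err}(n,rn).$$

Clearly $E_N(r)\le C$. The protocol may depend on the allocation distribution, although those we construct do not. All our bounds also hold with $\limsup$. The Brier score of the deciding agent's posterior $p$ has the same exponent, because $p(1-p)\le\min\{p,1-p\}\le2p(1-p)$.

We use two facts about round 0. The first gives a baseline, and the second lets us remove round 0 in lower bounds.

**Lemma 2.5** (Baseline)**.** *$E_N(0)\ge\Lambda(\frac1{N+1})\ge C/N$.*

**Lemma 2.6** (Removing round 0)**.** *Fix an allocation on $[M]$ with at least $n$ distinct clues. There is a deterministic broadcast protocol, with no free round and defined on all $N$-tuples of arrangements, with the following properties. Its transcript includes its guess. Its error is at most $c\cdot\mathrm{err}(n,B)$. For every $y\ge0$, it has at most $2^B(2+M+y)^c$ transcripts on tuples with all $|L_i|\le y$. Here $c$ depends only on $N$ and the clue law.*

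As usual, the tuples producing a given transcript of a deterministic protocol form a *rectangle* $\mathcal R_1\times\dots\times\mathcal R_N$.

## 3 Deliberation at positive rate

We first study large groups (Section 3.1), and then a fixed group at a small rate (Section 3.2). Proofs are in the appendices.

### 3.1 LARGE GROUPS

The following theorem limits every protocol. Write $\varepsilon_H=f_0(|l|>H)=f_1(|l|>H)$.

**Theorem 3.1** (Deliberation floor)**.** *There is a constant $A$, depending only on the clue law, such that for all $N\ge2$, $r\ge0$, $H>0$ and $\delta\in(0,\frac12]$,*
$$E_N(r)\le\frac{\delta}{1-\delta}\,r\log2+A\Big(\varepsilon_H+\frac{e^{H(2+1/\delta)}}{\delta N}\Big).$$

The first term is what communication contributes. The second pays for the event that nobody reads a very strong clue and that the widely read clues mislead, as in Example 1.1. We can take $\delta$ of order $1/\log N$ while keeping the second term small.

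**Definition 3.2** (Hashed anecdote protocol)**.** The parameters are positive integers $t$, $h$ and $K'$. Public coins hash the indices independently and uniformly into $K't$ cells. In each of $h$ steps, every agent reports how many unannounced cells contain one of her clues. An agent with the largest count announces these cells, with the value of her lowest-indexed clue in each. The protocol stops as soon as $t$ clues have been announced, and decides by the sign of their sum.

**Theorem 3.3** (Anecdote exponent)**.** *For a finite clue law and $\epsilon\in(0,\frac12]$, there is a constant $K$ such that the following holds for all $1\le h\le N$ and $\alpha>0$. If $\alpha\le h/(4N)$, or if $h=N$ and $\alpha\le1-\epsilon$, then the hashed anecdote protocol gives*
$$E_N\big(\alpha\log_2(Kh)\big)\ge\alpha C.$$

**Corollary 3.4** (Price per clue)**.** *For finite or continuous clues and all $\beta,H>0$,*
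$$C\min\{\beta,1\}\le\liminf_{N\to\infty}E_N(\beta\log_2N)\le\limsup_{N\to\infty}E_N(\beta\log_2N)\le\beta H+A\varepsilon_H.$$
*Hence, for fixed $\varphi\in(0,1)$, the rate needed for exponent $\varphi C$ is $\Theta(\log N)$ as $N\to\infty$.*

For binary clues with $l=\pm\lambda$, the upper bound with $H=\lambda$ is $\beta\lambda$. So $\log_2N$ bits of arbitrary conversation are worth at most the log-likelihood ratio of one clue.

**Corollary 3.5** (Full tradeoff)**.** *For finite clues, uniformly in $N\ge2$ and $r\ge0$,*
$$E_N(r)=\Theta\Big(\min\Big\{1,\ \frac1N+\frac r{\log(2+rN)}\Big\}\Big),$$
*with constants depending only on the clue law.*

Theorem 3.1 rests on the next lemma. It implies that thinly spread overlap cannot make a transcript much less likely than it would be for independent agents. For $g:\{0,1\}^M\to[0,\infty)$ and $z\in[0,1]^M$, write $g(z)$ for the mean of $g$ under independent $\mathrm{Ber}(z_j)$ coordinates.

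**Lemma 3.6** (Sparse reverse hypercontractivity)**.** *Let $H>0$, $\delta\in(0,\frac12]$, $p=1-\delta$ and $\gamma=\delta e^{-H(1+1/\delta)}/128$. Let $\pi>0$ be sufficiently small in terms of $H$ and $\delta$, and let $\mu=\mathrm{Ber}(\pi)^M$. If $Z_1,\dots,Z_M$ are independent, with $\mathbb EZ_j=\pi$ and $e^{-H}\pi\le Z_j\le\gamma$, then every $g\ge0$ satisfies*
$$\exp\mathbb E\log g(Z)\ge(\mathbb E_\mu g^p)^{1/p}.$$

### 3.2 THE FIRST BITS

For a fixed group with continuous clues, we can price communication exactly to first order.

**Theorem 3.7** (Initial slope)**.** *For finite or continuous clues and all $r\ge0$,*
$$E_N(r)\le\Lambda\big(\tfrac1{N+1}\big)+(N-1)\,r\log2.$$
*For continuous clues and fixed $N$, equality holds up to $o(r)$ as $r\to0$.*

For Gaussian clues with one noise level, $\Lambda(t)=4Ct(1-t)$, so two agents have $E_2(r)=\frac89C+r\log2-o(r)$. The factor $N-1$ arises because one broadcast fingerprint is checked by $N-1$ listeners. The protocol fingerprints only very strong clues, which echoes the experimental success of the strongest-clue rule in Anonymous (2026).

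## 4 Conclusion

In the worst case, a large group that wants a fixed fraction of its pooled exponent must pay, up to a constant, for saying every clue aloud. We have not determined the exact constant in Corollary 3.4. The full tradeoff for continuous clues and the initial slope for finite clues also remain open.

## REFERENCES

R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inf. Theory*, 32, 1986.

Anonymous. Deliberation with overlapping evidence. Submission to ICLR 2027, 2026.

Y. Babichenko and D. Garber. Learning optimal forecast aggregation in partial evidence environments. *Math. Oper. Res.*, 46, 2021.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 180, 1982.

M. Braverman and R. Oshman. On information complexity in the broadcast model. *PODC*, 2015.

H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 23, 1952.

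R. Clemen. Combining overlapping information. *Management Science*, 33, 1987.

T. S. Han and K. Kobayashi. Exponential-type error probabilities for multiterminal hypothesis testing. *IEEE Trans. Inf. Theory*, 35, 1989.

G. Katz, P. Piantanida, and M. Debbah. Collaborative distributed hypothesis testing. arXiv:1604.01292, 2016.

J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129, 2018.

E. Mossel, R. O'Donnell, O. Regev, J. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 154, 2006.

E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.*, 23, 2013.

J. Phillips, E. Verbin, and Q. Zhang. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SODA*, 2012.

H. Shalaby and A. Papamarcou. Multiterminal detection with zero-rate data compression. *IEEE Trans. Inf. Theory*, 38, 1992.

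S. Watanabe. Neyman–Pearson test for zero-rate multiterminal hypothesis testing. arXiv:1611.08175, 2016.

H. Wu and S. Watanabe. Distributed hypothesis testing against dependence. arXiv:2608.24403, 2026.

## A Proofs for Section 2

*Proof of Lemma 2.5.* Condition on the sets, and let $S_j$ be the set of agents who read clue $j$. For nonnegative weights $w_i$ with sum at most 1, write $w(S)=\sum_{i\in S}w_i$. By independence,
$$\mathbb E_0\exp\Big(\sum_iw_iL_i\Big)=\exp\Big(-\sum_j\Lambda(w(S_j))\Big).\tag{1}$$
Take every $w_i=s:=1/(N+1)$. Each clue that is read has $w(S_j)\in[s,1-s]$, so (1) is at most $e^{-n\Lambda(s)}$. By Markov's inequality and symmetry, this bounds the error of deciding by the sign of $\sum_iL_i$. Concavity gives $\Lambda(s)\ge2sC\ge C/N$. □

*Proof of Lemma 2.6.* If $l$ takes $a$ values, then each $L_i$ takes at most $(M+1)^a$ values. Take a protocol with error at most $2\,\mathrm{err}(n,B)$, treat round 0 and the guess as ordinary messages, and fix the coins by averaging.

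For a continuous law we use the standard technique of subtractive dithering. Enlarge the allocation by giving each agent one new private clue, and permute the $M+N$ indices uniformly. Let $\Pi$ be a $B$-bit protocol for the enlarged allocation with error at most $2\,\mathrm{err}(n,B)$.

The original agents simulate $\Pi$ using a public permutation and public independent uniforms $D_i\in[0,1)$. Agent $i$ broadcasts $\lfloor L_i+D_i\rfloor$ and gives her new clue the value
$$\xi_i=\lfloor L_i+D_i\rfloor-D_i-L_i.$$
Then $L_i+\xi_i$ is public, as round 0 of $\Pi$ requires. The $\xi_i$ are independent uniforms on $(-1,0]$, independent of the state and the original arrangements. Both clue densities are at least some $a>0$ on this interval, so the simulation errs with probability at most $a^{-N}$ times that of $\Pi$. When $|L_i|\le y$, the added message takes at most $2y+3$ values. Again append the guess and fix the coins.

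In both cases each message depends only on the speaker's arrangement and the history, so the protocol extends to all tuples. □

## B Proofs for Section 3.1

### B.1 Proof of Theorem 3.1

Take $p$ and $\gamma$ from Lemma 3.6. We choose $\pi$ sufficiently small in terms of $N,H,\delta$, and then let $n\to\infty$. Constants in $O(\pi^2)$ may depend on $N,H,\delta$.

Let $\nu$ be the measure $d\nu=\max\{1,e^l\}\,df_0$. Its mass $|\nu|$ lies in $[1,2]$. We have $df_\theta=\kappa_\theta\,d\nu$, where $\kappa_0(l)=\min\{1,e^{-l}\}$ and $\kappa_1(l)=\min\{1,e^l\}$.

**The allocation.** Set
$$u=\frac{2e^H\pi}\gamma,\qquad q=\frac\pi{|\nu|},\qquad M=\Big\lceil\frac{32(C+1)n}{N\pi}\Big\rceil.$$
Each index is independently *popular* with probability $u$. Each agent independently reads each popular index with probability $\gamma$, and each other index with probability $q$. Let $P_\theta$ be the resulting law of the arrangements.

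For small $\pi$, an index is read with probability at least $1-(1-q)^N\ge N\pi/4$. The union therefore has mean size at least $8(C+1)n$. By the multiplicative Chernoff bound,
$$\Pr\big[|\textstyle\bigcup_iA_i|<n\big]\le e^{-(C+1)n}.\tag{2}$$
Apply Lemma 2.6, with $B=rn$, to this allocation conditioned on $|\bigcup_iA_i|\ge n$. We bound the error of the resulting protocol under the unconditioned laws $P_\theta$.

**Two laws that look the same to each agent.** Define $Q_\theta$ independently across indices. Draw $l_j$ from $\nu/|\nu|$. If $|l_j|>H$, nobody reads $j$. Otherwise let $\kappa=\kappa_\theta(l_j)\in[e^{-H},1]$, and set
$$Z_j=\begin{cases}\gamma&\text{with probability }u'=\dfrac{(1-\kappa)\pi}{\gamma-\kappa\pi}\le\dfrac\pi\gamma,\\[2mm]\kappa\pi&\text{otherwise.}\end{cases}$$
Each agent independently reads $j$ with probability $Z_j$. Given $l_j$, the mean of $Z_j$ is $\pi$ in both states.

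**Comparing $P_\theta$ with $Q_\theta$.** The outcome at one index is either "unread" or a pair $(S,l)$, consisting of a nonempty set of readers and a value. Put $\gamma_S=\gamma^{|S|}(1-\gamma)^{N-|S|}$. With respect to $\nu$, the density of $(S,l)$ under $P_\theta$ is
$$\kappa_\theta(l)\,u\gamma_S+\kappa_\theta(l)\,q\,\mathbf 1\{|S|=1\}+O(\pi^2).$$
Under $Q_\theta$ it is zero if $|l|>H$, and otherwise it is
$$u'\gamma_S/|\nu|+\kappa_\theta(l)\,q\,\mathbf 1\{|S|=1\}+O(\pi^2).$$
The error terms are uniform in $l$. For $|l|\le H$ we have $\kappa_\theta(l)u\ge2\pi/\gamma$. So the first density exceeds the second by at least $\pi\gamma_S/\gamma-O(\pi^2)$, which is positive for small $\pi$.

The total excess over all $(S,l)$ is at most $x+O(\pi^2)$, where $x=u+N\pi\varepsilon_H=\Theta(\pi)$. The outcome "unread" has $Q_\theta$-probability $1-O(\pi)$. For small $\pi$, its $P_\theta$-probability is therefore at least $e^{-2x}$ times its $Q_\theta$-probability. Multiplying over the indices gives, for the laws of the arrangements,
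$$P_\theta\ge e^{-2xM}Q_\theta.\tag{3}$$
Substituting the parameters, with $A=2^{14}(C+1)$,
$$\lim_{n\to\infty}\frac{2xM}n=64(C+1)\Big(\varepsilon_H+\frac{2e^H}{\gamma N}\Big)\le A\Big(\varepsilon_H+\frac{e^{H(2+1/\delta)}}{\delta N}\Big).\tag{4}$$

**Distinguishing $Q_0$ from $Q_1$.** Condition on $(l_1,\dots,l_M)$, whose law is the same under both. An arrangement is now a subset of $\{j:|l_j|\le H\}$. Let $\mu$ be the $\mathrm{Ber}(\pi)$ product measure on these subsets. Since $|L_i|\le HM$, the protocol partitions the tuples into at most $J=2^{rn}n^{O(1)}$ rectangles.

The agents are independent given $Z$. For a rectangle $\mathcal R$, let $g_i$ be the indicator of $\mathcal R_i$. Jensen's inequality and Lemma 3.6 give
$$Q_\theta(\mathcal R\mid l_1,\dots,l_M)=\mathbb E\prod_ig_i(Z)\ge\prod_i\exp\mathbb E\log g_i(Z)\ge\mu^{\otimes N}(\mathcal R)^{1/p}.$$
On each rectangle the guess is wrong for one of the states, and the numbers $\mu^{\otimes N}(\mathcal R)$ sum to 1. By convexity, their $1/p$-th powers sum to at least $J^{1-1/p}$. Averaging over the values,
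$$Q_0(\text{guess }1)+Q_1(\text{guess }0)\ge J^{-\delta/(1-\delta)}.\tag{5}$$

Let $F$ be the right-hand side of the theorem. Equations (2)–(5) yield
$$c\cdot\mathrm{err}(n,rn)\ge e^{-Fn-o(n)}-e^{-(C+1)n}.$$
This proves $E_N(r)\le F$ when $F\le C$. When $F>C$, use $E_N(r)\le C$. □

*Proof of Lemma 3.6.* First let $M=1$. By homogeneity and continuity, assume $g(0)=1$ and $g(1)=y\ge0$. We must show
$$\mathbb E\log\big(1+Z(y-1)\big)\ge\tfrac1p\log\big(1+\pi(y^p-1)\big).\tag{6}$$
Put $y_*=(e^H/p^2)^{1/\delta}>1$. Since $p^{-1/\delta}\le4$ and $p^{-2}\le4$, we have $y_*^{1+\delta}\le64e^{H(1+1/\delta)}$. Hence $\delta y_*^{-1-\delta}\ge2\gamma$.

Suppose $y\le y_*$. The function $\psi(y)=y-1-(y^p-1)/p$ satisfies $\psi(1)=\psi'(1)=0$, and $\psi''(y)=\delta y^{-1-\delta}\ge2\gamma$ on $(0,y_*]$. So $\psi(y)\ge\gamma(y-1)^2$. Now use $\log(1+v)\ge v-v^2$ for $v\ge-\frac12$, together with $\mathbb EZ^2\le\gamma\pi$. The left side of (6) is at least
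$$\pi(y-1)-\gamma\pi(y-1)^2\ge\pi(y^p-1)/p,$$
and this is at least the right side.

Suppose $y>y_*$. Put $v=\pi(y^p-1)$, so that $0\le v\le\pi y^{-\delta}(y-1)$. By the mean value theorem,
$$(1+v)^{1/p}\le1+\frac vp(1+v)^{\delta/p}\le1+\frac{\pi(y-1)}p\big(y_*^{-p}+\pi\big)^{\delta/p}.$$
As $\pi\to0$, the last factor tends to $y_*^{-\delta}=p^2e^{-H}$, so it is at most $pe^{-H}$ for small $\pi$. Then
$$(1+v)^{1/p}\le1+e^{-H}\pi(y-1)\le1+Z(y-1),$$
which proves (6).

The general case follows by the usual tensorization. Write $Z=(Z_1,Z')$, $\mu_1=\mathrm{Ber}(\pi)$, and $G(V)=\exp\mathbb E\log V$. The geometric mean $G$ is superadditive. Applying the case $M=1$ for each fixed $Z'$,
$$G(g(Z))^p\ge G\Big(\sum_{a\in\{0,1\}}\mu_1(a)\,g(a,Z')^p\Big)\ge\sum_{a\in\{0,1\}}\mu_1(a)\,G(g(a,Z'))^p.$$
By induction on $M$, the last expression is at least $\mathbb E_\mu g^p$. □

### B.2 Proof of Theorem 3.3

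Condition on the sets, and let $t=\lfloor\alpha n\rfloor$.

In the first case, a random group of $h$ agents holds any given clue of the union with probability at least $h/N$. So some group of $h$ agents holds $4t$ distinct clues. Fix such clues, and call the hash *good* if they occupy at least $2t$ cells. In the second case, fix $\lceil t/(1-\epsilon)\rceil\le n$ clues of the union, and call the hash good if they occupy at least $t$ cells.

Hash the fixed clues one at a time. In either case there are at most $4t$ of them, and a bad hash requires at least $\epsilon t$ to land in a cell occupied by an earlier one. This has probability at most $2^{4t}(4/K')^{\epsilon t}$, which is at most $e^{-Ct}$ for a large constant $K'$.

A good hash leads to $t$ announcements. In the first case this is the standard greedy covering argument. When $a$ cells have been announced, some agent has at least $(2t-a)/h$ new cells, and $2t(1-(1-1/h)^h)\ge t$. In the second case, $N$ steps suffice to announce every occupied cell.

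The announced clues are distinct, and they are selected independently of their values. The total error is therefore at most $2e^{-Ct}$.

If step $a$ announces $t_a$ cells, then $\sum_at_a\le t$, and concavity gives
$$\sum_{a=1}^h\log_2\binom{K't}{t_a}\le\sum_{a=1}^ht_a\log_2\frac{eK't}{t_a}\le t\log_2(eK'h).$$
The values cost $O(t)$ bits, with a constant depending only on the clue law. Counts and rounding cost $O(N^2\log n)$ bits. For a suitable $K$ and all large $n$, the total is at most $\alpha n\log_2(Kh)$. □

### B.3 Proofs of the corollaries

*Proof of Corollary 3.4.* Fix $\epsilon\in(0,\frac12]$. In Theorem 3.1 take $\delta=H/((1-\epsilon)\log N)$. As $N\to\infty$, the first term tends to $\beta H/(1-\epsilon)$, while
$$\frac{e^{H(2+1/\delta)}}{\delta N}=\frac{e^{2H}N^{-\epsilon}}\delta\to0.$$
Letting $\epsilon\to0$ proves the upper bound.

For finite clues, apply Theorem 3.3 with $h=N$ and $\alpha=(1-\epsilon)\min\{\beta,1\}$. For large $N$ its rate is at most $\beta\log_2N$, and letting $\epsilon\to0$ proves the lower bound. For continuous clues, first quantize $l$ by a finite symmetric partition. The exponent $C$ of the quantized law converges to that of the original law as the partition is refined.

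Finally, any $\beta>\varphi$ gives exponent at least $\varphi C$ for large $N$. Conversely, choosing $H$ large and then $\beta>0$ small makes $\beta H+A\varepsilon_H<\varphi C$. □

*Proof of Corollary 3.5.* Put $X=2+rN$. For the upper bound take $H=\max|l|$, so that $\varepsilon_H=0$, and $\delta=\min\{\frac12,\,2H/\log X\}$. Theorem 3.1 gives
$$E_N(r)=O\Big(\frac r{\log X}+\frac{\sqrt X\log X}N\Big)=O\Big(\frac r{\log X}+\frac1N\Big),$$
because $\sqrt X\log X=O(X/\log X)$. Also $E_N(r)\le C$.

For the lower bound, take $K$ from Theorem 3.3 with $\epsilon=\frac12$, and let $h=\min\{N,\lfloor c'rN/\log X\rfloor\}$ for a small constant $c'>0$. If $h=0$, then $r/\log X=O(1/N)$, and Lemma 2.5 suffices. Otherwise, for small enough $c'$, we have $h\le X$ and $h\log_2(Kh)\le4rN$. Theorem 3.3 with $\alpha=h/(4N)$ then gives $E_N(r)=\Omega(\min\{1,r/\log X\})$. Combine this with Lemma 2.5. □

## C Proofs for Section 3.2

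Throughout, $s=1/(N+1)$.

### C.1 The upper bound in Theorem 3.7

Fix $\epsilon\in(0,1)$, and put $m=\lceil n/(N+1-\epsilon)\rceil$ and $M=m^2$. Draw a uniform $m$-set $U$, and then independent uniform $m$-subsets $V_1,\dots,V_N$ of its complement. Let $A_i=U\cup V_i$ and $V=\bigcup_iV_i$. Write $P_\theta$ for this model.

Let $\mathcal G$ be the event $|V|\ge(N-\epsilon)m$. On $\mathcal G$ there are at least $n$ distinct clues. Drawing the elements of the $V_i$ one at a time shows that
$$\Pr[\mathcal G^c]\le2^{Nm}\Big(\frac N{m-2}\Big)^{\epsilon m}=e^{-\omega(n)}.$$
Apply Lemma 2.6, with $B=rn$, to the allocation conditioned on $\mathcal G$.

Define $Q_0$ and $Q_1$ using the unconditioned allocation. Under $Q_0$, clues in $U$ have law $f_{1-s}$ and all others have law $f_s$. Under $Q_1$ these laws are exchanged. Under both, one agent's arrangement has the same law $\mu$: a uniform $2m$-set, with a random half of its values from each of $f_s$ and $f_{1-s}$. As laws of the sets and the values read,
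$$\frac{dP_\theta}{dQ_\theta}=\exp\big(-|U\cup V|\Lambda(s)+(2\theta-1)W\big),\qquad W=(1-s)L_U+sL_V.\tag{7}$$

Let $K=3\mathbb E_{f_s}l^2<\infty$. Call an arrangement *typical* if its sum has absolute value at most $\epsilon m$ and its sum of squares is at most $Km$. By symmetry and the law of large numbers, typical arrangements have $\mu$-measure at least $\frac12$ for large $m$.

On $\mathcal G$, the difference $s\sum_iL_i-W$ consists of at most $\epsilon m$ repeated terms $sl_j$. If all arrangements are also typical, Cauchy–Schwarz gives
$$|W|\le sN\epsilon m+s\sqrt{\epsilon m\cdot NKm}\le(\epsilon+\sqrt{\epsilon K})m.\tag{8}$$

Classify each typical arrangement $x$ by the transcript on the tuple $(x,\dots,x)$. There are at most $J=2^{rn}n^{O(1)}$ classes. For a class $\mathcal S$, the rectangle property shows that all tuples in $\mathcal S^N$ produce the same guess. Given $U$ and all clue values, the arrangements are i.i.d., so Jensen's inequality gives $Q_\theta(\mathcal S^N)\ge\mu(\mathcal S)^N$ for both states. Therefore
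$$\sum_\theta Q_\theta(\text{wrong guess, all typical})\ge\sum_{\mathcal S}\mu(\mathcal S)^N\ge2^{-N}J^{1-N}.$$
Removing $\mathcal G^c$ subtracts only $e^{-\omega(n)}$. By (7) and (8),
$$\mathrm{err}(n,rn)\ge\exp\Big(-(N+1)m\Lambda(s)-(\epsilon+\sqrt{\epsilon K})m-(N-1)rn\log2-o(n)\Big).$$
Let $n\to\infty$ and then $\epsilon\to0$. □

### C.2 The matching protocol for continuous clues

**Parameters.** Fix a large integer $b$, and put $y=(N-1)b\log2$. For $H>0$, define $a>0$ by
$$a\,f_s(l<-H)=(2/s)(y+\log N).$$
By symmetry, $f_s(l<-H)=f_{1-s}(l>H)\ge e^{(1-2s)H}f_s(l>H)$. We can therefore choose $H$ large, and then $\zeta\in(0,s/8]$ small, so that
$$a\big(3f_s(l>H)+\zeta\big)\le e^{-2y}.\tag{9}$$
Let $b'=b+(N-1)\lceil\log_2(b+1)\rceil+2$, $\tau=r/(b'+1)$ and $T=\lfloor\tau n\rfloor$. Take $r>0$ small enough that $\tau a\le1$.

**The tests.** Public coins independently assign each index to at most one of $T$ blocks, with probability $a/n$ for each block. Within a block, let $X_i^+$ and $X_i^-$ be the sets of agent $i$'s indices with $l_j>H$ and $l_j<-H$, respectively. Each block has two fresh public random functions $\phi^+,\phi^-$ from sets to $\{0,1\}^b$.

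Agent $i$'s fingerprint is $\phi^+(X_i^+)\oplus\phi^-(X_i^-)$. Agent 1 broadcasts hers. Every other agent reports the first position where her own differs, or that there is none. If all agree, the block's result is $Y=0$. Otherwise, agent 1 and the first dissenter reveal their $\phi^+$ bits at the reported position. The result is $Y=1$ if these differ. If they agree, then the $\phi^-$ bits differ, and the result is $Y=-1$. A test costs at most $b'$ bits, and its result treats the two signs symmetrically.

Each agent also reports whether $|A_i|$ is below, inside or above $[\frac{15}8sn,\frac{17}8sn]$. These reports determine weights $w_i$, as specified below. The decision is the sign of
$$\Sigma=\sum_iw_iL_i+y\sum_{k=1}^TY_k.$$
The total cost is at most $rn$ for large $n$. Condition on the sets. By symmetry and Markov's inequality, it suffices to bound $\mathbb E_0e^\Sigma$.

**Case 1: some size is outside the interval.** Take the first such agent $i$, and let $v=\min\{|A_i|,n\}$. Then $|2sn-v|\ge sn/8$. Let $\eta$ be a small constant with the sign of $2sn-v$, which her report determines. Give her weight $w_i=s-\eta(1-2s)$, and give everyone else weight $w'=s+2s\eta$.

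The weights sum to $1-w_i$. So her clues have total weight in $[w_i,1-w_i]$. For small $|\eta|$, all other clues that are read have total weight in $[w',1-w']$. Hence
$$\sum_j\Lambda(w(S_j))\ge v\Lambda(w_i)+(n-v)\Lambda(w')=n\Lambda(s)+\eta\Lambda'(s)(2sn-v)+O(\eta^2n).$$
Since $\Lambda'(s)>0$, this is at least $n(\Lambda(s)+c_1)$ for a constant $c_1>0$.

In the remaining cases all sizes are inside the interval, and all weights equal $s$. Call a clue *intermediate* if $1<|S_j|<N$.

**Case 2: at least $\zeta n$ clues are intermediate.** Then $N\ge3$, and $\sum_j\Lambda(s|S_j|)\ge n(\Lambda(s)+c_2)$, where $c_2=\zeta(\Lambda(2s)-\Lambda(s))>0$.

The constants $c_1,c_2$ do not depend on $r$, and the tests add at most $yT$ to $\Sigma$. So for small $r$, equation (1) gives $\mathbb E_0e^\Sigma\le e^{-n\Lambda(s)-yT}$ in Cases 1 and 2.

**Case 3: fewer than $\zeta n$ clues are intermediate.** If $v$ clues are read by everyone, then
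$$n+(N-1)v\le\sum_i|A_i|\le\tfrac{17}8Nsn.$$
It follows that $v\le\frac54sn$ and that the union has size at most $3n$. Each agent thus has at least $(\frac{15}8-\frac54-\frac18)sn=sn/2$ *private* clues, read by nobody else.

Let $Q$ give clue $j$ the law $f_{s|S_j|}$, independently across clues. Then
$$\mathbb E_0e^\Sigma\le e^{-n\Lambda(s)}\,\mathbb E_Q\prod_{k=1}^Te^{yY_k}.\tag{10}$$
The last expectation depends only on the number of clues with each reader set. Replace these $2^N-1$ numbers by independent Poisson variables with the same means. All equal their means with probability $n^{-O(1)}$, so the expectation is at most $n^{O(1)}$ times its Poisson version. In that version the blocks are i.i.d.

The result $Y=1$ requires the block to contain a clue with $l_j>H$ that is private or intermediate. By (9), $\Pr[Y=1]\le e^{-2y}$.

The probability that some agent has no private clue with $l_j<-H$ in the block is at most
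$$N\exp\big(-a\,s\,f_s(l<-H)/2\big)=e^{-y}.$$
Otherwise the sets $X_i^-$ are distinct. The fingerprints are then independent and uniform, and all agree with probability $2^{-(N-1)b}=e^{-y}$. Hence $\Pr[Y=0]\le2e^{-y}$, and
$$\mathbb Ee^{yY}\le e^{-y}+2e^{-y}+e^ye^{-2y}=4e^{-y}.$$

By (10), the error is at most $n^{O(1)}e^{-n\Lambda(s)}(4e^{-y})^T$, a bound that also covers Cases 1 and 2. Thus, for each large $b$ and all sufficiently small $r$,
$$E_N(r)\ge\Lambda(s)+\frac{(N-1)b-2}{b'+1}\,r\log2.$$
The fraction tends to $N-1$ as $b\to\infty$, which completes the proof of Theorem 3.7. □
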